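# Finite-Barrier IPMs with Safeguarded Steps Stay Slow on an Open Set of Block-Diagonal Semidefinite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Ghami, Steihaug and Roos proved an $O(\sqrt n\log n\log\frac n\epsilon)$ iteration bound for a large-update method for semidefinite optimization based on a finite kernel function. We show that the factor $\sqrt n$ is needed on a nonempty open set of inputs. The problems have one $4\times4$ block, $n-4$ scalar blocks and five constraints, and openness refers to this format. For a threshold $\tau=\gamma n$ with fixed $\gamma\ge1$, and for large $n$, every barrier update costs $\Omega(\sqrt n)$ iterations. This holds for all step sizes that satisfy a decrease condition and a safeguard on their length. If $\gamma$ is large enough, the same eventually happens on open sets of inputs arbitrarily close to an exactly centered problem with a straight central path. In contrast, on almost every linear problem, a backtracking rule of the same class eventually needs only $O(\log n)$ iterations per update.

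**Keywords.** Interior-point; semidefinite optimization; kernel function; lower bound.

**AMS Subject Classification:** 90C22, 90C51

## 1 Introduction

We study the semidefinite optimization (SDO) problem and its dual,
$$\min\{\mathrm{Tr}(CX):\mathrm{Tr}(A_iX)=b_i\ (1\le i\le m),\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$
The matrices are symmetric of order $n$, and the $A_i$ are linearly independent. Diagonal data give linear optimization (LO).

El Ghami, Steihaug and Roos [6] carried the finite-barrier interior-point method (IPM) of [3] from LO to SDO with the same iteration bounds. They expected that improvements for LO would carry over too. One may hope to improve their large-update bound by using a line search and disregarding exceptional problems. For LO this works: asymptotically, the factor $\sqrt n$ disappears for almost all data (Theorem 6.2). Our main result is that it fails for SDO, for the safeguarded step sizes of Section 2 (Theorem 6.1).

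Several lower bounds are known for LO. Todd and Ye [14] proved an $\Omega(n^{1/3})$ bound for long-step methods. Redundant Klee–Minty cubes give bounds close to $\sqrt n$ [5, 12], and the examples of [2] rule out strong polynomiality. These bounds concern a finite part of the central path. Ours holds on each fixed problem as $\epsilon\to0$.

The closest earlier results concern the local behavior of SDO methods. An example of Kojima, Shida and Shindoh [7] indicates that superlinear convergence requires a tangential approach to the central path. Luo, Sturm and Zhang [9] proved superlinear convergence under strict complementarity by shrinking the neighborhood; see [10] for recent higher-order methods. Muramatsu and Vanderbei [11] showed that several affine-scaling methods fail on a nondegenerate problem, on which the Nesterov–Todd direction succeeds. To our knowledge, no earlier bound of order $\sqrt n\log\frac1\epsilon$ holds for all small $\epsilon$ on one open set of data and starting points.

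### 1.1 Nesterov–Todd scaling

Let $(X,S)$ be strictly feasible and $\mu>0$. Following [13], define $D\succ0$ by $D^2SD^2=X$, and put
$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\,\Delta S\,D}{\sqrt\mu}.$$
Let $\mathcal L^\perp$ be the span of the $A_i$, and $\mathcal L$ its orthogonal complement. Feasible directions have $\Delta X\in\mathcal L$ and $\Delta S\in\mathcal L^\perp$, so $\mathrm{Tr}(D_XD_S)=0$.

We write $E$ for identity matrices, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A superscript $+$ marks a value after a step.

## 2 Search direction and step sizes

The kernel function of [3, 6] is
$$\psi(t)=\frac{t^2-1}2+\frac{g(t)-1}\sigma,\qquad g(t)=e^{\sigma(1-t)},\qquad \psi'(t)=t-g(t).$$
Put $\Psi=\mathrm{Tr}\,\psi(V)$ and $\delta=\frac12\|\psi'(V)\|_F$. The search direction is the unique feasible direction with
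$$D_X+D_S=-\psi'(V).\tag{1}$$

Fix $\theta\in(0,1)$ and $\gamma\ge1$, and put $\beta=1/(1-\theta)$ and $\tau=\gamma n$. As in [6], take $\sigma=1+2\log(L+1)$, where $L$ bounds $\Psi$ after an update of $\mu$. Any valid bound with $\tau\le L\le3\beta\tau$ may be used. This includes the values in [6, (24) and Section 6.1].

> **Input:** strictly feasible $X_0,S_0$ with $\Psi\le\tau$ for $\mu=1$.
> **while** $n\mu\ge\epsilon$ **do** (outer iteration)
> &emsp;$\mu:=(1-\theta)\mu$;
> &emsp;**while** $\Psi\ge\tau$ **do** (inner iteration, or step)
> &emsp;&emsp;solve (1), choose $\alpha>0$, and set $(X,S):=(X,S)+\alpha(\Delta X,\Delta S)$.

*Figure 1: The algorithm analyzed in [6].*

Let $f(\alpha)=\Psi^+-\Psi$, and fix $\kappa\in(0,\frac1{32}]$, as small as desired.

**Definition 2.1** *A step is* safeguarded *if $X^+,S^+\succ0$ and*
$$f(\alpha)\le-\kappa\delta/\sigma,\tag{2}$$
$$\alpha\le1-\kappa,\qquad -\alpha\psi'(\lambda_{\min}(V))\le1/\kappa.\tag{3}$$

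Condition (2) asks for a fixed fraction of the decrease on which the proof in [6] rests. The second inequality in (3) is void when $V\succeq E$. It also holds whenever $X^+\preceq(1+\frac1{2\kappa})X$ and $S^+\preceq(1+\frac1{2\kappa})S$.

We use two results of [6] (Lemma 4.4, and Lemma 5.8 with the proof of Theorem 5.9). If $\tau\le\Psi\le L$, then $\delta\ge\sqrt\Psi/6$. Moreover, every $\alpha\le1/(16\sigma\delta)$ is then strictly feasible and has $f(\alpha)\le-\alpha\delta^2$. Hence the following rules are safeguarded:

- the default step $1/(16\sigma\delta)$;
- exact minimization of $f$ over the strictly feasible steps that satisfy (3);
- *backtracking*, which takes the largest strictly feasible $\alpha\in\{\frac12,\frac14,\dots\}$ with $f(\alpha)\le-\alpha\delta^2$ and $-\alpha\psi'(\lambda_{\min}(V))\le1$.

The default step is short on every problem, so the interest lies in rules that try longer steps.

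A *run* is an infinite sequence of outer iterations with safeguarded steps. The steps may be chosen with full knowledge of their consequences. When $\Psi=\tau$, we allow the inner loop either to stop or to continue.

Section 3 collects general estimates, and Section 4 introduces a model problem. In Section 5 we find a slow region that no run can leave, and show that certain runs starting near the central path enter it. Section 6 perturbs the data and treats LO.

Throughout, $c$ and $K$ are positive constants that depend only on $\theta,\gamma,\kappa$ and may change from line to line. We assume that $n$ is large in terms of these three parameters.

## 3 Properties of the kernel function

We have $2\log n\le\sigma\le2\log n+K$. Put
$$T=\mathrm{Tr}\,V^2,\qquad T_0=2\tau+n,\qquad \Gamma=1+1/\kappa.$$
From the definition of $\Psi$, from (1) and from $\mathrm{Tr}(D_XD_S)=0$,
$$\Psi=\frac{T-n}2+\frac{\mathrm{Tr}\,g(V)-n}\sigma,\qquad T^+=(1-\alpha)T+\alpha\mathrm{Tr}(Vg(V)).\tag{4}$$

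**Lemma 3.1** *Every run has the following properties.*

*(a) Always $T\le4\beta T_0$, $V\succeq E/3$ and $\delta\le K\sigma n$.*

*(b) Directly after an update, $g(\lambda_{\min}(V))\le n/4$.*

*(c) An outer iteration has at most $K\sigma\sqrt n$ steps and ends with $T\le T_0+2n/\sigma$.*

*(d) In each step, every eigenvalue $t$ of $V$ satisfies $\alpha g(t)\le\Gamma$ and $\alpha tg(t)\le\Gamma$.*

**Proof.** The bounds on $T$ follow from (4). So does $\mathrm{Tr}\,g(V)\le K\sigma n$, which bounds $\delta$ and gives $\lambda_{\min}(V)\ge\frac12-o(1)$. An update multiplies $V$ by $\sqrt\beta$, so afterwards $g(\lambda_{\min}(V))\le n^{2-\sqrt\beta+o(1)}$. The number of steps is bounded by (2) and $\delta\ge\sqrt n/6$. Part (d) follows from (3) if $t<1$, and from $tg(t)\le1$ otherwise. □

The next lemma adds a remainder term to the arithmetic–geometric mean inequality of Bhatia and Kittaneh [4]. The change of basis in its proof is familiar from linear response eigenvalue problems.

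**Lemma 3.2** *Let $\bar V\pm Y\succ0$ and $\omega>0$. The number of eigenvalues of $(\bar V+Y)(\bar V-Y)$ that are at most $\omega^2$ equals the number of nonpositive eigenvalues of*
$$\bar V-\omega E-Y(\bar V+\omega E)^{-1}Y.$$

**Proof.** The matrices
$$\begin{pmatrix}\bar V+Y&-\omega E\\-\omega E&\bar V-Y\end{pmatrix},\qquad\begin{pmatrix}\bar V-\omega E&Y\\Y&\bar V+\omega E\end{pmatrix}$$
are congruent under $(x,y)\mapsto(x+y,x-y)/\sqrt2$. Compare the inertias of the Schur complements of the positive definite blocks $\bar V+Y$ and $\bar V+\omega E$. □

## 4 Properties of the model problem

Let $\mathcal B$ be the space of symmetric block-diagonal matrices with one leading $4\times4$ block and $n-4$ scalar blocks. If the data and the start lie in $\mathcal B$, so do all iterates. We therefore regard $\mathcal L$ as a subspace of $\mathcal B$. The *model problem* is
$$\min\Big\{\sum_{i\ge3}X_{ii}:\ X_{11}=X_{22}=1,\ X_{12}=0,\ X_{13}=X_{24},\ X_{14}=-X_{23},\ X\succeq0\Big\}.$$
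Its optimal pair is $X^*=\mathrm{diag}(1,1,0,\dots,0)$, $S^*=E-X^*$. Its central path is the line $(X^*+\mu S^*,\,S^*+\mu X^*)$, which passes through $(E,E)$.

The algorithm is invariant under $(X,S,\mu)\mapsto(JXJ^T,\,tJ^{-T}SJ^{-1},\,t\mu)$, for nonsingular $J$ and $t>0$, with $\mathcal L$ replaced by $J\mathcal LJ^T$. Indeed, $V$, $D_X$ and $D_S$ change only by a common orthogonal similarity. After each update we apply this map with
$$t=\beta,\qquad J=X^*+\sqrt\beta\,S^*.\tag{5}$$
It preserves the model problem, so we may always take $\mu=1$.

The $4\times4$ blocks of a strictly feasible pair have the form
$$X=\begin{pmatrix}E&U\\U^T&P+U^TU\end{pmatrix},\quad S=\begin{pmatrix}Q+WW^T&W\\W^T&E\end{pmatrix},\quad U=\begin{pmatrix}u_1&u_2\\-u_2&u_1\end{pmatrix},\quad W=\begin{pmatrix}w_1&w_2\\w_2&-w_1\end{pmatrix},$$
with $P,Q\succ0$. The scalar blocks are $X_{jj}=p_j$ and $S_{jj}=1$ for $j\ge5$. An update multiplies $U,W$ by $\sqrt\beta$ and $P,Q,p_j$ by $\beta$. The essential feature of the model is that every feasible direction satisfies
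$$\Delta U^T\Delta U=\|\Delta U\|^2E.\tag{6}$$

The scalar blocks of $\Delta S$ vanish, so (1) gives
$$p_j^+=\phi(p_j),\qquad\phi(p):=(1-\alpha)p+\alpha\sqrt p\,g(\sqrt p).\tag{7}$$
Until the end of Section 5, matrix symbols denote the $4\times4$ blocks, while $T$, $\Psi$ and $\delta$ keep their meaning. Let $v_1\ge v_2\ge v_3\ge v_4$ be the eigenvalues of $V$, and put
$$G_P=\mathrm{Tr}P+2\|U\|^2,\qquad G_D=\mathrm{Tr}Q+2\|W\|^2,$$
$$G=G_P+G_D=\sum_{i=1}^4v_i^2,\qquad H=G_P-G_D,\qquad B=\frac1\sigma\sum_{i=1}^4g(v_i).$$
The blocks $D_X$ and $D_S$ are orthogonal. With Lemma 3.1(d) this gives
$$0\le G^+-(1-\alpha)G\le4\Gamma,\qquad\alpha\|D_X\|_F,\ \alpha\|D_S\|_F\le K(1+\alpha\sqrt n).\tag{8}$$
Also, (4) shows that
$$T\ge T_0-2B\quad\text{whenever }\Psi\ge\tau\text{ and all }p_j\ge1.\tag{9}$$

**Lemma 4.1** *One has $\lambda_{\min}(P)\le v_2^2$ and $\|P\|\|Q\|\le v_1^2v_2^2$. If $v_2=O(1)$ and $G=O(n)$, then*
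$$H=\mathrm{Tr}P-\mathrm{Tr}Q+O(\sqrt n),\qquad|H|=\mathrm{Tr}P+\mathrm{Tr}Q+O(\sqrt n),$$
$$G=4\|U\|^2+|H|+O(\sqrt n).\tag{10}$$

**Proof.** Block triangular factorizations of $X$ and $S$ show that the $v_i$ are the singular values of
$$\begin{pmatrix}Q^{1/2}&U+W\\0&P^{1/2}\end{pmatrix}.$$
Singular values do not increase when we pass to a submatrix or a compression. The block $P^{1/2}$ gives the first claim. Compressing to the top eigenvectors of $Q$ and $P$ and taking the determinant gives the second.

The singular values of $U+W$ are $\|U\|+\|W\|$ and $|\|U\|-\|W\||$. Hence $|\|U\|^2-\|W\|^2|\le v_1v_2$. The second claim gives $\min(\math{Tr}P,\mathrm{Tr}Q)\le2v_1v_2$. The three estimates follow. □

**Lemma 4.2** *In every step, $|G_D^+-G_D|\le K\sqrt{v_1\|Q\|}\,\alpha\|D_S\|_F$. The same holds with $G_P,P,D_X$ in place of $G_D,Q,D_S$.*

**Proof.** We have $G_D=\mathrm{Tr}(X^*S)$ and $\mathrm{Tr}((X-X^*)\Delta S)=0$. Therefore $G_D^+-G_D=\alpha\mathrm{Tr}(VD_S)$.

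Use the orthogonal decomposition $\mathbf R^4=D(\mathbf R^2\oplus0)\oplus D^{-1}(0\oplus\mathbf R^2)$. In it the $(2,2)$ block of $D_S$ is zero. For $z=D(y,0)$,
$$z^TVz=\|y\|^2,\qquad\|y\|^2/\|Q\|\le y^TQ^{-1}y=z^TV^{-1}z\le3\|z\|^2.$$
Thus the $(1,1)$ block of $V$ has norm at most $3\|Q\|$. Since $0\prec V\preceq v_1E$, both this block and the $(1,2)$ block have norm at most $\sqrt{3v_1\|Q\|}$. This proves the first claim. Interchanging the primal and the dual proves the second. □

## 5 Analysis of the algorithm

Put $R=\sigma^5\sqrt n$ and $M=4(\Gamma+\gamma+3)$. We call an iterate of the model problem *flat* if
$$p_j\ge1\ \ (j\ge5),\qquad G\ge n/10,\qquad v_2\le4\beta M,\qquad|H|\le3\beta R.$$
At a flat iterate, $v_1$ has order $\sqrt n$ and the other three $v_i$ are bounded.

### 5.1 One step from a flat iterate

**Lemma 5.1** *A step from a flat iterate has the following properties.*

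*(a) One has*
$$v_2^+\le K,\qquad\alpha\|\Delta U\|\le K,\qquad|H^+|\le|H|-\alpha G+K\sqrt n,\qquad\alpha\le K\sigma^5/\sqrt n.$$
*Moreover $1\le p_j^+\le p_j$, and $p_j^+>1$ if $p_j>1$.*

*(b) If $|H|\ge R$, then $|H^+|\le|H|-c\alpha n+K\sqrt n\,\sigma^{-5/2}$.*

*(c) $B^+\le(1-c)B+K\alpha n-c\sqrt n/\sigma$.*

*(d) With $d=\sigma^{-40}n^{-1/2}(\alpha\|\Delta U\|)^8$,*
$$v_2^+\le\max_{2\le i\le4}\big\{(1-\tfrac\alpha2)v_i+\alpha g(v_i)\big\}+\alpha^2-cd.$$

**Proof.** Put $\bar V=V-\frac\alpha2\psi'(V)$ and $Y=\alpha D_X+\frac\alpha2\psi'(V)$. Then $\bar V+Y=V+\alpha D_X$ and $\bar V-Y=V+\alpha D_S$. Their product has the eigenvalues $(v_i^+)^2$. Let $\mathcal E$ be the span of the eigenvectors of $V$ for $v_2,v_3,v_4$.

(a) On $\mathcal E$ we have $\bar V\preceq(v_2+\Gamma)E$, so Lemma 3.2 gives $v_2^+\le v_2+\Gamma$. The same bound holds at the midpoint of the step. By (6), the matrix $P$ at the midpoint equals
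$$\tfrac12(P+P^+)+\tfrac14\alpha^2\|\Delta U\|^2E.$$
Lemma 4.1 therefore gives $\alpha\|\Delta U\|\le2(v_2+\Gamma)$.

It follows that $\|U\|^2$ changes by $O(\sqrt n)$. Applying (10) before and after the step, and using (8), we get the bound on $|H^+|$. Since $|H^+|\ge0$, it implies the bound on $\alpha$. The claims on $p_j$ follow from (7), because $0\le t\psi'(t)\le(1+\sigma)(t^2-1)$ for $t\ge1$.

(b) If $\alpha\sqrt n$ exceeds a sufficiently large constant, this follows from (a). Otherwise (8) gives $\alpha\|D_S\|_F\le K$. Suppose that $H\ge R$. Lemma 4.1 yields $\|P\|\ge R/4$, and hence $\|Q\|\le K\sqrt n\,\sigma^{-5}$. Since $H=G-2G_D$, Lemma 4.2 and (8) give
$$H^+=H-\alpha G+O(\sqrt n\,\sigma^{-5/2}).$$
This is positive, so the claim follows. The case $H\le-R$ is symmetric.

(c) The terms $g(\sqrt{p_j})$ do not decrease. Hence (2) and (4) give $B^+\le B+\alpha T/2-\kappa\delta/\sigma$. Now use $\delta\ge\sqrt n/6$ and $\sigma B\le4(2\delta+1)$.

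(d) The leading $2\times2$ block of $\Delta X$ is zero. By (6), $\det\Delta X=\|\Delta U\|^4$, whatever the trailing block is. Also $\det X=\det P\le v_2^2\,\mathrm{Tr}P\le KR$ and $\det V\ge c\sqrt n$. Hence
$$\det(\alpha D_X)=\frac{\det V}{\det X}\,(\alpha\|\Delta U\|)^4\ge c\sigma^{-5}(\alpha\|\Delta U\|)^4.$$
By (a) and (8), $\|\alpha D_X\|\le K\sigma^5$. So the smallest singular value $s$ of $\alpha D_X$ satisfies $s\ge c\sigma^{-20}(\alpha\|\Delta U\|)^4$.

For $0<\omega\le\sqrt n$ we have $(\bar V+\omega E)^{-1}\succeq cn^{-1/2}E$. For a unit vector $z\in\mathcal E$,
$$\|Yz\|^2\ge\tfrac12s^2-\tfrac14\alpha^2\|\psi'(V)z\|^2,$$
and $\alpha^2\psi'(v_i)^2\le K\alpha^2+\Gamma\alpha g(v_i)$ for $i\ge2$. For large $n$ it follows that
$$z^T\big(\bar V-Y(\bar V+\omega E)^{-1}Y\big)z\le\max_{i\ge2}\big\{(1-\tfrac\alpha2)v_i+\alpha g(v_i)\big\}+\alpha^2-cd.$$
The right-hand side lies in $(0,\sqrt n\,]$, because $d=o(1)$. Take it as $\omega$ in Lemma 3.2. □

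### 5.2 An invariant region

The quantities
$$\xi=v_2\sqrt{T_0/T},\qquad\pi_j=np_j/T,\qquad\zeta_j=\pi_j+n^{-1.04}\xi$$
are unchanged by updates. Consider the inequalities
$$T\ge T_0/\sqrt\beta,\qquad|H|\le2R,\qquad\xi\le M,\qquad p_j\ge1,\qquad\zeta_j\le\tfrac56\qquad(j\ge5).\tag{11}$$

Some pair with $\Psi<\tau$ satisfies all of them strictly. Take $U=uE$, $W=u\,\mathrm{diag}(1,-1)$, $P=Q=\mathrm{diag}(2u+1,1)$ and $p_j=2$. Then $(v_1,\dots,v_4)=(2u+1,1,1,1)$ and $H=0$. Choose $u>0$ so that $\Psi=\tau-1$. Then $T\ge T_0-2$, and the claim follows.

**Theorem 5.2** *Let an outer iteration on the model problem start, before its update, at a pair with $\Psi\le\tau$ that satisfies (11). Then it has at least $c\sqrt n$ steps, and its final pair satisfies (11) strictly.*

**Proof.** We first show by induction that throughout the inner loop
$$p_j>1,\qquad B\le n/\sigma,\qquad|H|\le3\beta R,\qquad\xi\le M+1,\qquad\pi_j\le0.9.\tag{12}$$
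This holds after the update, by (11) and Lemma 3.1(b). Suppose that it holds before each of the steps made so far. By (9), these steps start with $T\ge T_0-2n/\sigma$. Also $G\ge T/10$, so they start at flat iterates.

Lemma 5.1(a),(c) preserves the first two inequalities in (12). Summing (8) and using Lemma 3.1(c), we get $\sum\alpha\le K$ over these steps.

*The bound on $H$.* Among any $K\sigma$ consecutive steps, one has $\alpha\ge c/(\sigma\sqrt n)$. Otherwise Lemma 5.1(c) gives $B^+\le(1-c)B-1$ in all of them, and $B$ becomes negative. Thus any $k$ consecutive steps satisfy
$$k\le K\sigma+K\sigma^2\sqrt n\sum\alpha,$$
where the sum is over those steps. If they all start with $|H|\ge R$, Lemma 5.1(b) bounds the total increase of $|H|$ by
$$\sqrt n-cn\sum\alpha.\tag{13}$$
A step that starts with $|H|<R$ ends with $|H|\le R+K\sqrt n$. Hence $|H|\le2\beta R+\sqrt n$ throughout. Moreover, once a step has started with $|H|<R$, all later iterates of the loop have $|H|<2R$.

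*The bound on $\xi$.* Multiply Lemma 5.1(d) by $\sqrt{T_0/T^+}$. This factor lies in $[c,2]$, and $T^+\ge(1-\alpha)T$. We obtain
$$\xi^+\le\xi+K\alpha^2+K\alpha g(v_4)-cd.\tag{14}$$
We can also split the maximum in Lemma 5.1(d). An index with $v_i\le2$ contributes at most $2(\Gamma+3)\le M/2$, and an index with $v_i>2$ has $g(v_i)\le n^{-2}$. Hence
$$\xi^+\le\max\{M/2,\ \xi+\ell\},\qquad\ell:=K\alpha n^{-0.04}-cd.\tag{15}$$

*The bound on $\pi_j$.* If $\pi_j\le0.8$, then $\pi_j^+\le\pi_j/(1-\alpha)\le0.81$. Otherwise $T\ge(3-o(1))n$ gives $\sqrt{p_j}\ge1.54$, so $g(\sqrt{p_j})\le n^{-1.08}$. By (4), $T^+\ge(1-\alpha)T+\alpha g(v_4)/3$. With (7) this gives
$$\pi_j^+\le\pi_j+K\alpha n^{-1.08}-c\alpha g(v_4)/n.$$
Add $n^{-1.04}$ times (14). The two terms containing $g(v_4)$ have a nonpositive sum. After adjusting the constants in $\ell$, we have in both cases
$$\zeta_j^+\le\max\{0.82,\ \zeta_j+n^{-1.04}\ell\}.\tag{16}$$
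The sum of $\ell$ over any set of steps is at most $Kn^{-0.04}$. So (15) and (16) complete the induction.

*The number of steps.* The inner loop starts with $T\ge\sqrt\beta\,T_0$ and ends with $T\le T_0+2n/\sigma$. By (4), $\sum\alpha\ge c$ over the whole loop. By (8) and Lemma 3.1(c), $G$ falls by at least $cn$. By (10), so does $\|U\|^2$. Since $\|U\|\le K\sqrt n$,
$$\sum\alpha\|\Delta U\|\ge c\sqrt n.\tag{17}$$
Each term is at most $K$, so there are at least $c\sqrt n$ steps.

*Strictness.* The final pair has $p_j>1$ and $T\ge(1-o(1))T_0$. By (13) and $\sum\alpha\ge c$, some step starts with $|H|<R$. Hence finally $|H|<2R$.

Hölder's inequality, (17) and Lemma 3.1(c) give
$$\sum d\ge\sigma^{-40}n^{-1/2}\,\frac{(c\sqrt n)^8}{(K\sigma\sqrt n)^7}\ge c\sigma^{-47}.$$
Thus $\sum\ell<0$. If the first entry of the maximum in (15) is ever the larger one, the final $\xi$ is at most $M/2+o(1)$. Otherwise it is at most $M+\sum\ell$. In both cases $\xi<M$. In the same way, (16) gives $\zeta_j<\frac56$. □

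### 5.3 Leaving the central path

Consider the pairs with
$$U=uE,\qquad W=u\,\mathrm{diag}(1,-1),\qquad P=Q=\mathrm{diag}(v^2-u^2,\,q),\qquad p_j=w^2,\tag{18}$$
where $v>|u|$ and $q,w>0$. They have $H=0$, and they depend affinely on $(u,v^2,q+u^2,w^2)$.

**Lemma 5.3** *At a pair (18), the $v_i$ are $v+u,v-u,\sqrt q,\sqrt q$, in some order. A step stays in the family (18) and has $\alpha\ge n^{-2}$. Moreover,*
$$(v^+)^2=(1-\alpha)v^2+\tfrac\alpha2v\big(g(v-u)+g(v+u)\big),$$
$$u^+=(1-\tfrac\alpha2)u-\tfrac\alpha4\big(g(v-u)-g(v+u)\big),$$
$$q^+=\phi(q)-(u^+-u)^2,\qquad(w^+)^2=\phi(w^2).$$

**Proof.** By uniqueness, it suffices to solve (1) within the family. Put $x=v^2$. On the indices $1,3$ we have $D=\mathrm{diag}(v^{-1/2},v^{1/2})$, and
$$V=\begin{pmatrix}v&u\\u&v\end{pmatrix},\qquad D_X+D_S=\begin{pmatrix}\Delta x/v&2\Delta u\\2\Delta u&\Delta x/v\end{pmatrix}.$$
On the indices $2,4$ we have $S=qX^{-1}$, $D^2=X/\sqrt q$ and $V=\sqrt qE$. Differentiating $S=qX^{-1}$ gives $D_X+D_S=(\Delta q/\sqrt q)E$, where $\Delta q$ is the derivative of $q$ at $\alpha=0$. The formulas follow.

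Each of $v\pm u$, $\sqrt q$ and $w$ is concave in $\alpha$. Since $g$ is convex and decreasing, (4) shows that $f$ is convex. As $f'(0)=-2\delta^2$, condition (2) gives $\alpha\ge\kappa/(2\sigma\delta)\ge n^{-2}$. □

**Theorem 5.4** *Let $\gamma\ge3\Gamma^5$ and $0<\eta\le1/\sigma$. Start at the pair (18) with $v=q=w=1$ and $u=\eta$. Then every run has an outer iteration whose final pair satisfies (11) strictly.*

**Proof.** Put $\pi=nw^2/T$. Initially $\pi>0.8$. Follow the run up to and including the first outer iteration that ends with $\pi\le0.8$, or forever if there is none. We prove by induction that
$$u>0,\qquad0\le v-w\le u,\qquad q\le w^2\tag{19}$$
always hold, and that $w\ge\Gamma^2$ before each step. Conditions (19) hold initially and are preserved by updates.

A step that starts with $w\ge\Gamma^2$ ends with $w^+\ge\sqrt\kappa\,w\ge5\Gamma$. By (8), it increases
$$\frac1\pi=\frac{n-4}n+\frac G{nw^2}$$
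by at most $1/n$. So $1/\pi$ increases by $o(1)$ within an outer iteration, and $\pi\ge\frac34$.

If $B\le\tau/2$ before a step, then $T\ge\tau$ by (9). This is the case at the first step of each inner loop, by Lemma 3.1(b). A step with $B>\tau/2$ has $\alpha\le K/(\sigma n)$, by Lemma 3.1(d). Such steps have total length $o(1)$ in one loop. Counting from the last step that started with $B\le\tau/2$, we get $T\ge\kappa\tau/2$ from (3) and (4). Hence $w^2\ge\frac38\kappa\gamma\ge\Gamma^2$ before each step.

On $[25,\infty)$ we have $0<\phi'\le1-\alpha$. Convexity of $g$ gives $(v^+)^2\ge\phi(v^2)$, so $v^+\ge w^+$. If $q\ge25$, then $q^+\le\phi(q)\le(w^+)^2$. If $q<25$, then $q^+\le25+\Gamma\le(w^+)^2$. For the rest of (19), put $t=v-u$ and distinguish two cases.

*Case $t\le5$.* Here $u\ge\frac34v$ and $r:=\alpha g(t)/v\le1$. Lemma 5.3 gives
$$(v^+)^2\ge v^2(1-\alpha+r/2),\qquad u^+\ge u(1-\alpha/2-r/3)>0.$$
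Multiplying, we get $(v^+)^2u^+\ge(1-\alpha)(1-\frac\alpha2)v^2u$. By concavity in $\alpha$,
$$t^+\le t-\tfrac\alpha2\psi'(t)\le5+\Gamma\le w^+.$$

*Case $t>5$.* Here $g(t)-g(v+u)\le2\sigma ug(t)\le un^{-7}$. Lemma 5.3 gives
$$u^+\ge u(1-\tfrac\alpha2-\alpha n^{-7})>0,\qquad v^+\le\sqrt{\phi(v^2)}+K\alpha un^{-7}.$$
The function $y\mapsto\sqrt{\phi(y^2)}$ has derivative at most $\sqrt{1-\alpha}$ for $y\ge5$. Therefore
$$v^+-w^+\le u\big(\sqrt{1-\alpha}+K\alpha n^{-7}\big)\le u^+.$$
The last inequality uses $\sqrt{1-\alpha}\le1-\frac\alpha2-\frac{\alpha^2}8$ and $\alpha\ge n^{-2}$.

This completes the induction. In both cases $\Lambda=v^2u/w^3$ satisfies
$$\frac{\Lambda^+}\Lambda\ge\frac{1-\alpha/2}{\sqrt{1-\alpha}}\,(1-K\alpha n^{-7})\ge1+n^{-5}.$$
Updates leave $\Lambda$ unchanged, and $0<\Lambda\le Kn^{3/2}$. Every run has infinitely many steps, so some outer iteration ends with $\pi\le0.8$.

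Throughout the first such iteration, $1/\pi\ge\frac54-o(1)$, so $G\ge n/10$. By (19), $v_2\le w$, and hence $\xi\le\sqrt{\pi T_0/n}<M$. Thus all its steps start at flat iterates. Lemma 5.1(a),(c) keeps $B\le n/\sigma$. By (9) and Lemma 5.1(a), the final pair has $T\ge(1-o(1))T_0$. It also has $H=0$, $p_j>1$ and $\zeta_j\le0.8+o(1)$. So it satisfies (11) strictly. □

## 6 Complexity

### 6.1 Semidefinite problems

An *input* is a tuple $(A_1,\dots,A_5,X_0,S_0)\in\mathcal B^7$ with independent $A_i$, with $X_0,S_0\succ0$, and with $\Psi<\tau$ at $\mu=1$. It defines a problem through $b_i=\mathrm{Tr}(A_iX_0)$ and $C=S_0$. An open set of inputs yields an open set of data $(A,b,C)$ with the same block structure.

**Theorem 6.1** *Fix $\theta\in(0,1)$, $\gamma\ge1$ and $\kappa\in(0,\frac1{32}]$. There are $c>0$ and $n_0$ such that the following hold for $n\ge n_0$, $\tau=\gamma n$ and all safeguarded step sizes.*

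*(i) On a nonempty open set of inputs in $\mathcal B^7$, every outer iteration has at least $c\sqrt n$ steps. The algorithm therefore needs $\Omega(\sqrt n\log\frac n\epsilon)$ steps for every $\epsilon\in(0,1)$.*

*(ii) Let $\gamma\ge3(1+1/\kappa)^5$. Every neighborhood of the model input with $X_0=S_0=E$ contains a nonempty open set of inputs on which, from some fixed outer iteration on, every outer iteration has at least $c\sqrt n$ steps.*

*All these problems have a unique optimal pair, and it is strictly complementary.*

**Proof.** Write $\mathcal L$ for the subspace of the model problem. Consider an input close to a fixed input of the model, and let $\mathcal L'$ be its subspace.

*Normalizing the solution.* We first use the usual stability of a nondegenerate solution (cf. [1]). With $\Pi$ denoting orthogonal projection, consider the equation
$$\Pi_{\mathcal L'^\perp}(FX^*F-X_0)+\Pi_{\mathcal L'}(F^{-1}S^*F^{-1}-S_0)=0,\qquad F\in\mathcal B.$$
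For the model it is solved by $F=E$. There the derivative in $F$ multiplies the leading $2\times2$ block by $2$ and the trailing block of order $n-2$ by $-2$. It multiplies off-diagonal blocks of type $W$ by $1$ and those of type $U$ by $-1$. It is thus invertible, and the implicit function theorem gives a solution $F$ near $E$ that depends continuously on the input.

After the corresponding congruence, we may assume that the feasible affine spaces are $X^*+\mathcal L'$ and $S^*+\mathcal L'^\perp$. Then $(X^*,S^*)$ is optimal and strictly complementary. Any optimal $X$ is supported on the leading $2\times2$ block. The subspace $\mathcal L'$, being close to $\mathcal L$, contains no nonzero matrix with this support. So $X^*$ is unique, and likewise $S^*$.

*Rescaling does not amplify the perturbation.* Write $\mathcal L'=\{Y+\mathcal AY:Y\in\mathcal L\}$ with $\mathcal A:\mathcal L\to\mathcal L^\perp$ linear. The rescaling (5) fixes $X^*$ and $S^*$. The self-adjoint map $Y\mapsto JYJ$ has eigenvalues $\sqrt\beta,\beta$ on $\mathcal L$ and $1,\sqrt\beta$ on $\mathcal L^\perp$. Hence the operator norm $\|\mathcal A\|$ never increases under rescaling.

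*Compactness.* Fix $n$ and let $\|\mathcal A\|\le1/n$. The rescaled iterates satisfy
$$\mathrm{Tr}(XS^*)+\mathrm{Tr}(X^*S)=T\le Kn.$$
Since $X^*\in\mathcal L^\perp$ and $S^*\in\mathcal L$, they also satisfy
$$\mathrm{Tr}(XX^*)\le2+\sqrt2\,\|\mathcal A\|\,\|X-X^*\|_F,\qquad\mathrm{Tr}(SS^*)\le n+\sqrt n\,\|\mathcal A\|\,\|S-S^*\|_F.$$
As $X^*+S^*=E$, these inequalities bound $X$ and $S$. With $V\succeq E/3$, all rescaled iterates therefore lie in one compact set of positive definite pairs.

The direction depends continuously on $(\mathcal L',X,S)$, and an outer iteration has a bounded number of steps. Conditions (2), (3) and the loop tests are closed. Consequently, any sequence of outer iterations with $\mathcal A\to0$ has a subsequence that converges, step by step, to an outer iteration of the model with the same number of steps.

*Persistence of the slow region.* Let $\mathcal N$ be the set of pairs whose projections onto $X^*+\mathcal L$ and $S^*+\mathcal L^\perp$ are positive definite and satisfy (11) strictly. This set is open.

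We claim that if $\|\mathcal A\|$ is small enough, every outer iteration that starts in $\mathcal N$ has at least $c\sqrt n$ steps and ends in $\mathcal N$. Otherwise, take a convergent sequence of counterexamples with $\mathcal A\to0$. Its limit starts at a model pair satisfying (11) and $\Psi\le\tau$, and contradicts Theorem 5.2.

Since $\|\mathcal A\|$ never increases, the claim can be applied indefinitely. Part (i) follows by perturbing the start exhibited after (11).

For (ii), take the start of Theorem 5.4. It tends to $(E,E)$ as $\eta\to0$. Fix $\eta$. There are $k_0$ and a neighborhood of this input on which all runs reach $\mathcal N$ at the end of one of the first $k_0$ outer iterations. Otherwise, a diagonal subsequence yields a model run none of whose outer iterations ends in $\mathcal N$, contrary to Theorem 5.4. The claim now proves (ii). □

### 6.2 Linear problems

A strictly feasible primal-dual pair of LO problems has an optimal basis. Outside a set of data of measure zero, this basis is primal and dual nondegenerate.

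**Theorem 6.2** *Consider an LO problem with a primal and dual nondegenerate optimal basis. Use the parameters of Section 2, with $n$ large, and any start with $\Psi\le\tau$. With backtracking, all but finitely many outer iterations have at most $K\log n$ steps.*

**Proof.** Write $v,d_x,d_s$ for the diagonals of $V,D_X,D_S$. The iterates converge to the unique solution. Thus $X_{ii}/S_{ii}$ tends to infinity at basic indices and to zero at the others. Eliminating the basic variables shows that $d_{x,i}\to0$ at basic indices and $d_{s,i}\to0$ at the others. Here we use that both vectors are bounded, by Lemma 3.1(a). So eventually $|d_{x,i}d_{s,i}|\le1$ for all $i$.

From then on, put $p_i=v_i^2$, $\omega=\min\{1,p_1,\dots,p_n\}$ and $\bar g=g(\sqrt\omega)$. We have
$$|p_i^+-p_i+\alpha v_i\psi'(v_i)|\le\alpha^2,\qquad p_i^+\ge\omega-2\alpha+\alpha v_ig(v_i).\tag{20}$$

Let $\alpha\le c_0/(\sigma\bar g)$, with $c_0>0$ a small constant. By (20) the step is strictly feasible. The function $p\mapsto\psi(\sqrt p)$ has second derivative $(1+\sigma\sqrt p)g(\sqrt p)/(4p^{3/2})$. Between $p_i$ and $p_i^+$ this is at most $K\sigma\bar g/p_i$. Taylor's theorem and $n\le36\delta^2$ give
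$$f(\alpha)\le-2\alpha\delta^2+K\sigma\bar g\alpha^2\delta^2\le-\alpha\delta^2.$$
Hence backtracking returns $\alpha\ge c_0/(2\sigma\bar g)$.

The acceptance test gives $\sum\alpha\le36L/n\le K$ in each outer iteration. Put $c_1=c_0/100$. At most $K\sigma$ steps have $\alpha\ge c_1/\sigma$. By (20), together they lower $\omega$ by at most $K$.

Any other step has $\bar g>50$, so $\omega\le1-1/\sigma$. If $p_i\le\omega+1/\sigma$, then $v_ig(v_i)\ge\bar g/15$, and (20) gives
$$p_i^+\ge\omega+(c_0/30-2c_1)/\sigma\ge\omega+c_1/\sigma.$$
If $p_i>\omega+1/\sigma$, then $p_i^+\ge\omega+(1-2c_1)/\sigma$. So such a step raises $\omega$ by at least $c_1/\sigma$. Since $0<\omega\le1$, there are at most $K\sigma$ of these steps too. □

## 7 Concluding Remarks

For safeguarded steps and $\tau=\gamma n$ with $\gamma\ge1$, the large-update bound of [6] can be improved by at most a factor of order $\log n$. This remains true if any null set of inputs in $\mathcal B^7$ is discarded, and if an additive constant depending on the input is allowed. Under these two concessions, backtracking on LO needs only $O(\log n\log\frac1\epsilon)$ steps. A single $4\times4$ block accounts for the difference.

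The kernel enters through the estimate $g(t)\le n^{-2(t-1)}$ for $t>1$. The choice $\sigma\approx2\log n$, which gives the bound of [6], leaves almost no centering force above $t=1$. This lets the run drift away from the central path in Theorem 5.4, and keeps it away in Theorem 5.2. We make no claim about other directions, such as the wide-neighborhood direction of [8].

Our $n_0$ is very large, and the compactness argument gives no radius for the open sets. We have not treated steps that violate (3), perturbations that destroy the block structure, or exactly central starts.

## References

[1] F. Alizadeh, J.-P.A. Haeberly, and M.L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Mathematical Programming*, 77:111–128, 1997.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2(1):140–178, 2018.

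[3] Y.Q. Bai, M. El Ghami, and C. Roos. A new efficient large-update primal-dual interior-point method based on a finite barrier. *SIAM Journal on Optimization*, 13(3):766–782, 2003.

[4] R. Bhatia and F. Kittaneh. On the singular values of a product of operators. *SIAM Journal on Matrix Analysis and Applications*, 11(2):272–277, 1990.

[5] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

[6] M. El Ghami, T. Steihaug, and C. Roos. *Primal-dual IPMs for semidefinite optimization based on finite barrier functions*. Reports in Informatics 341, University of Bergen, 2006.

[7] M. Kojima, M. Shida, and S. Shindoh. Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs. *Mathematical Programming*, 80:129–160, 1998.

[8] Y. Li and T. Terlaky. A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\mathrm{Tr}(X^0S^0)/\epsilon))$ iteration complexity. *SIAM Journal on Optimization*, 20(6):2853–2875, 2010.

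[9] Z.-Q. Luo, J.F. Sturm, and S. Zhang. Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM Journal on Optimization*, 8(1):59–81, 1998.

[10] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

[11] M. Muramatsu and R.J. Vanderbei. Primal-dual affine-scaling algorithms fail for semidefinite programming. *Mathematics of Operations Research*, 24(1):149–175, 1999.

[12] M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Optimization Online, 2014.

[13] Y.E. Nesterov and M.J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Mathematics of Operations Research*, 22(1):1–42, 1997.

[14] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62:233–252, 1996.
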